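Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# Lipschitz Subanalytic Functions and a Newton-Type Method with Eventually Quadratic Convergence

**Abstract**—A deterministic Newton-type method is constructed for minimizing an arbitrary Lipschitz subanalytic function on a cube. After a finite initial search, it converges quadratically in argument to a global minimizer, and the work per iteration is bounded by a constant depending on the function. The function need not be convex or differentiable, its minimizers need not be isolated, and no nondegeneracy condition is imposed. The method uses only function values. These values and the arithmetic are assumed exact, and the length of the initial search is not estimated. It is also shown that the unmodified Newton system can be unsolvable arbitrarily close to the unique minimizer of a convex polynomial.

Consider the problem of minimizing a function $f$ on a closed coordinate cube $Q\subset R^n$, and let $X^*$ be its solution set. An unconstrained problem takes this form when $Q$ contains a minimizer. The classical theory of Newton's method requires a nonsingular Hessian matrix at the solution $x^*$. Denisov, Evtushenko, and Tret'yakov [1] (see also [2]) proposed replacing this requirement by convexity. They assume that $x^*$ is isolated and that all derivatives of $f$ are bounded near $x^*$ by one constant, so that $f$ is analytic there. They assert that the Newton system is then solvable near $x^*$ and that $\|x_{k+1}-x^*\|\le\lambda\|x_k-x^*\|$ with $\lambda<1$. Example 1 below shows that both assertions can fail, so the iteration has to be modified.

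Several modifications are known for smooth singular problems. These include the $p$-factor method [3], deflation of isolated roots of analytic systems [4, 5], and tensor methods for uniformly convex functions [6]. All of them rely on higher derivatives at the solution. Without smoothness, superlinear convergence has been proved under other structural conditions: a nonsingular generalized Jacobian [7], a nondegenerate smooth substructure [8, 9], or a sharp minimum with known optimal value [10]. Higher-order cutting-plane models [11] give superlinear convergence of the serious steps for maxima of smooth functions under a growth condition.

Here we assume only that **$f$ is Lipschitz continuous on $Q$ and has a subanalytic graph**. This class contains the functions of [1] on a cube around $x^*$ and all Lipschitz semialgebraic functions. It also contains, for instance, $\lambda_{\max}(A(x))+\sum_i|g_i(x)|^{p_i}$, where the symmetric matrix $A$ and the functions $g_i$ are analytic and the $p_i\ge1$ are rational. Our main result, Theorem 3, gives a single method such that, for every function of the class,

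$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2,\qquad x_k\to x^*\in X^*,$$

for all large $k$, with bounded work per iteration. Accuracy $\delta$ in argument therefore costs $O(\log\log(1/\delta))$ function values and operations in exact real arithmetic. To our knowledge, a superlinear rate was not previously known for this whole class, or even for all its convex members. The result is asymptotic: the constants depend on $f$, and the method begins with a finite search whose length we do not bound.

The method follows a curve of regular solutions of a perturbed optimality equation. Obtaining regularity from Sard's theorem is the idea of probability-one homotopies [12]. Extrapolation in a fractional power of the parameter goes back to the power series endgame [13]; see [14, 15] for superlinear schemes that follow such curves. Convex combinations of nearby gradients were used in [16, 17], and our weights resemble those of weighted essentially nonoscillatory schemes [18]. The new ingredient is a continuous substitute for the gradient, built from $(n+1)^3$ function values, which makes these tools applicable to nonsmooth functions.

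We extend $f$ to $R^n$ as $f(\pi x)+\|x-\pi x\|^2$, where $\pi$ is the projection onto $Q$, and keep the notation $f$. The extension is locally Lipschitz, grows quadratically at infinity, and has the same minimizers. Its Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$. The map $\partial f$ is locally bounded and upper semicontinuous, with compact convex values. As in [16], put

$$\partial_r f(x)=\operatorname{conv}\bigcup_{\|z-x\|\le r}\partial f(z).$$

Globally subanalytic sets, and maps with such graphs, are called *definable*. Semialgebraic sets and bounded subanalytic sets are definable. We use the following facts; see [19, 20] for (A)–(D) and [21, Theorem 5.8] for (E).

**(A)** A set described in terms of definable sets by finitely many logical operations and quantifiers over real variables is definable. In particular, the extended $f$ and the graph of $\partial f$ are definable. A definable subset of $R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection.

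**(B)** The dimension of definable sets is additive under products and does not increase under definable maps. For a definable subset of $R^d$, having dimension less than $d$, measure zero, and empty interior are equivalent.

**(C)** A definable map on an open subset of $R^n$ is $C^2$ outside a relatively closed definable set of dimension less than $n$.

**(D)** If $\varphi:(0,s_0)\to R^d$ is bounded and definable, then, for some $q\in\mathbb N$, the function $\varphi(t^q)$ is given by a convergent power series for small $t>0$. Hence a positive definable function satisfies $\varphi(s)>s^a$ for some $a\in\mathbb N$ and all small $s>0$.

**(E)** If $\varphi:R^n\to R$ is locally Lipschitz and definable and $\gamma$ is a $C^1$ curve, then, for almost every $r$, we have $(\varphi\circ\gamma)'(r)=\langle g,\gamma'(r)\rangle$ for all $g\in\partial\varphi(\gamma(r))$.

We start with two standard consequences of these facts.

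**Lemma 1.** *Let $Z\subset R^d\times(0,1)$ be definable, and let $\{\theta:(\theta,s)\in Z\}$ have measure zero for every $s$. Then, for almost every $\theta$, we have $(\theta,s)\notin Z$ for all sufficiently small $s>0$.*

**Proof.** By Fubini's theorem, the set $\{s:(\theta,s)\in Z\}$ has measure zero for almost every $\theta$. By (A), it is then finite. ∎

**Lemma 2.** *Let $u$ be a strict local minimizer of a locally Lipschitz definable function $\varphi:R^n\to R$. Then, for all sufficiently small $r>0$,*

$$-\lambda(x-u)\notin\partial\varphi(x)\qquad\text{whenever } \|x-u\|=r,\quad \lambda\ge0.$$

**Proof.** Otherwise, by (A), there is a definable curve $\gamma$ on an interval $(0,r_0)$ such that $\|\gamma(r)-u\|=r$ and $-\lambda(r)(\gamma(r)-u)\in\partial\varphi(\gamma(r))$ with $\lambda(r)\ge0$. By (D), we may assume that $\gamma$ is $C^1$. Then (E) gives

$$(\varphi\circ\gamma)'(r)=-\lambda(r)\langle\gamma(r)-u,\gamma'(r)\rangle=-\lambda(r)r\le0$$

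almost everywhere. The function $\varphi\circ\gamma$ is locally Lipschitz on $(0,r_0)$ and tends to $\varphi(u)$ as $r\to0$. Hence $\varphi(\gamma(r))\le\varphi(u)$, a contradiction. ∎

We now construct the substitute for the gradient. Let $\theta=(c,v_0,\dots,v_n)$ be a tuple of vectors in the open unit ball of $R^n$, and let $M\in\mathbb N$. For $s>0$, set

$$\varepsilon=s^M,\qquad \rho=\varepsilon^M,\qquad h=\rho^M.$$

Let $\nabla_hf(z)$ be the vector with components $(f(z+he_l)-f(z))/h$, where $e_1,\dots,e_n$ is the standard basis. For $i,j=0,\dots,n$, define

$$d_{ij}=\nabla_hf(x+\varepsilon v_i+\rho v_j),\qquad \omega_i=\sum_{j=1}^n\|d_{ij}-d_{i0}\|^2,\qquad w_i=\frac1{\varepsilon^2+\omega_i},$$

$$G_s(x)=\frac{\sum_{i=0}^n w_id_{i0}}{\sum_{i=0}^n w_i}.\tag{1}$$

Thus a group of difference gradients receives a large weight only when its members nearly agree. The map $G_s$ is continuous on $R^n$. For fixed $M$, it is definable jointly in $(x,s,\theta)$.

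**Lemma 3.** *For almost every $\theta$, every sufficiently large $M$, and all sufficiently small $s>0$,*

$$\operatorname{dist}\bigl(G_s(x),\partial_{2\varepsilon}f(x)\bigr)\le(n+2)\varepsilon\qquad\text{whenever }\operatorname{dist}(x,Q)\le1.\tag{2}$$

**Proof.** Let $\Sigma$ be the exceptional set given by (C) for $f$. Fix $r>0$ and consider the tuples $(v_0,\dots,v_n)$ for which there is an $x$ with $x+rv_i\in\Sigma$ for all $i$. They form the image of $R^n\times\Sigma^{n+1}$ under a linear map. By (B), this image has dimension at most

$$n+(n+1)(n-1)<n(n+1).$$

By Lemma 1, almost every $\theta$ therefore has the following property: for all small $r$ and every $x$, at least one of the points $x+rv_i$ lies outside $\Sigma$. Fix such a $\theta$.

For small $r$, consider the numbers $\sigma\in(0,1]$ satisfying the following condition:

$(*)$ for every $x$ with $\operatorname{dist}(x,Q)\le2$, there is an $i$ such that $f$ is $C^2$ and $\|f''\|\le1/\sigma$ in the open ball of radius $\sigma$ about $x+rv_i$.

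Such numbers exist by compactness, since $\Sigma$ is closed. The condition persists when $\sigma$ decreases, and the supremum of these numbers is definable in $r$. By (D), there is an $a\in\mathbb N$ such that $(*)$ holds with $\sigma=r^a$ for all small $r$.

Let $M\ge a+2$, let $s$ be small, and let $\operatorname{dist}(x,Q)\le1$. For each $i$, apply $(*)$ with $r=\rho$ at the point $x+\varepsilon v_i$. Since $h<\rho^a$, we obtain an index $j$ for which $g_i=f'(x+\varepsilon v_i+\rho v_j)$ exists and

$$\|d_{ij}-g_i\|\le\sqrt n\,h\rho^{-a}\le\varepsilon.$$

Consequently,

$$g_i\in\partial_{2\varepsilon}f(x),\qquad \|d_{i0}-g_i\|\le\varepsilon+\sqrt{\omega_i},\qquad i=0,\dots,n.\tag{3}$$

Next apply $(*)$ with $r=\varepsilon$ at $x$, and call the resulting index $i_0$. All points used in the vectors $d_{i_0j}$ lie within $2\rho<\varepsilon^a$ of $x+\varepsilon v_{i_0}$. Hence, for every $j$,

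$$\|d_{i_0j}-f'(x+\varepsilon v_{i_0})\|\le2\sqrt n\,\rho\varepsilon^{-a}\le2\sqrt n\,\varepsilon^2.$$

It follows that $\omega_{i_0}\le16n^2\varepsilon^4\le\varepsilon^2$, so $\sum_iw_i\ge1/(2\varepsilon^2)$. The normalized weights $\mu_i=w_i/\sum_lw_l$ thus satisfy

$$\mu_i\sqrt{\omega_i}\le\frac{2\varepsilon^2\sqrt{\omega_i}}{\varepsilon^2+\omega_i}\le\varepsilon.$$

Together with (3), this gives $\|G_s(x)-\sum_i\mu_ig_i\|\le(n+2)\varepsilon$, which proves (2). ∎

In place of the condition $f'(x)=0$, we consider the equation

$$\Phi_s(x):=G_s(x)-sc=0.\tag{4}$$

For $z\in R^n$ and $\eta>0$, let $J$ be the matrix with columns $(\Phi_s(z+\eta e_l)-\Phi_s(z))/\eta$. When $J$ is nonsingular, the Newton operator for (4) is

$$\psi_{s,\eta}(z)=z-J^{-1}\Phi_s(z).\tag{5}$$

The next theorem shows that this operator is defined and contracting in a region that narrows toward a minimizer at most at a power rate.

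**Theorem 1.** *Let $f$ be Lipschitz and subanalytic on $Q$. For almost every $\theta$ and every sufficiently large $M$, there are integers $q\ge2$, $b\ge1$ and a nonconstant curve $y(t)$, analytic at $t=0$, with the following properties.*

(i) *$y(0)\in X^*$ and $y'(0)=0$.*

(ii) *For all sufficiently small $t>0$ and $s=t^q$, the point $y(t)$ solves* (4). *Moreover, if $\|z-y(t)\|\le s^b$ and $0<\eta\le s^b$, then $J$ is nonsingular and*

$$\|\psi_{s,\eta}(z)-y(t)\|\le s\|z-y(t)\|.\tag{6}$$

*The same conclusion holds for at least one pair $(\theta,M)$ in which $\theta$ has rational coordinates.*

**Proof.** We first show that (4) has solutions near $X^*$. The function $p\mapsto\max_x(\langle p,x\rangle-f(x))$ is finite and convex, and every maximizing point is one of its subgradients. A finite convex function is differentiable almost everywhere, so $f-\langle p,\cdot\rangle$ has a unique minimizer for almost every $p$.

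By Lemma 1, for almost every $c$ and all small $s$, the function $f-s\langle c,\cdot\rangle$ has a unique minimizer $u_s$. For $\bar x\in X^*$, we have $f(u_s)\le f(\bar x)+s\|u_s-\bar x\|$. In view of the growth of $f$, this implies $\operatorname{dist}(u_s,X^*)\to0$ as $s\to0$.

For fixed small $s$, consider the numbers $\sigma\in(0,1]$ for which there is an $r\in(0,s]$ such that

$$\operatorname{dist}\bigl(sc-\lambda(x-u_s),\partial_{2\sigma}f(x)\bigr)>(n+2)\sigma\qquad\text{whenever }\|x-u_s\|=r,\quad\lambda\ge0.\tag{7}$$

Such numbers exist. Indeed, choose $r$ by Lemma 2 for $\varphi=f-s\langle c,\cdot\rangle$, and suppose that (7) fails along a sequence $\sigma\to0$. The corresponding $x$ and $\lambda$ are bounded. Passing to a subsequence and using the upper semicontinuity of $\partial f$ and the convexity of its values, we get $sc-\lambda(x-u_s)\in\partial f(x)$ at a point of the sphere, with $\lambda\ge0$. This contradicts Lemma 2.

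Condition (7) persists when $\sigma$ decreases. The supremum of the admissible $\sigma$ is a positive definable function of $s$ that does not depend on $M$. By (D), for every large $M$ and all small $s$, condition (7) holds with $\sigma=s^M=\varepsilon$ and some $r\le s$.

Let $\Pi$ be the projection onto the ball $\|x-u_s\|\le r$. By Brouwer's theorem, the map $x\mapsto\Pi(x-\Phi_s(x))$ has a fixed point in this ball. A fixed point on the sphere would satisfy $G_s(x)=sc-\lambda(x-u_s)$ with $\lambda\ge0$, which is excluded by (2) and (7). The fixed point is therefore interior, and it solves (4).

We next show that the solutions are regular. Call a point *regular* if $G_s$ is $C^2$ near it and has a nonsingular Jacobian matrix there. Let $W_s$ be the union of the set of nonregular points and the boundary of $X^*$. This boundary has empty interior, since $X^*$ is closed. By (B), (C), and Sard's theorem, $G_s(W_s)$ has measure zero. Since $G_s$ does not depend on $c$, Lemma 1 applies, for each $M$, to the set of pairs $(\theta,s)$ with $sc\in G_s(W_s)$. Thus, for almost every $\theta$ and every sufficiently large $M$, the following holds:

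**(P)** $c\ne0$, and, for every $\delta>0$ and all sufficiently small $s$, equation (4) has a solution $x\notin W_s$ with $\operatorname{dist}(x,X^*)<\delta$.

For fixed $M$, the set of $\theta$ satisfying (P) is definable. For some $M$ it has positive measure. By (B), it then has interior points and hence contains a rational point. It remains to deduce (i) and (ii) from (P).

By (A), choose definably a solution $x(s)\notin W_s$ whose distance to $X^*$ is within $s$ of the infimum over all such solutions. This distance tends to zero. By (D), the curve $y(t)=x(t^q)$ extends analytically to $t=0$ for some $q$, and $y(0)\in X^*$. After doubling $q$, we have $q\ge2$ and $y'(0)=0$.

If $y$ were constant, its value would be an interior point of $X^*$, since $W_s$ contains the boundary. At such a point, $G_s=0\ne sc$ for small $s$. Hence $y$ is nonconstant.

Finally, put $A=\Phi_s'(x(s))$. Consider the numbers $\sigma\in(0,1]$ such that $\|A^{-1}\|\le1/\sigma$ and $\Phi_s$ is $C^2$ with $\|\Phi_s''\|\le1/\sigma$ in the open ball of radius $\sigma$ about $x(s)$. Their supremum is positive and definable. By (D), we can take $\sigma=s^a$ for some $a\in\mathbb N$ and all small $s$.

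Set $b=2a+2$. If $\|z-x(s)\|\le s^b$ and $0<\eta\le s^b$, then

$$\|J-A\|\le2\sqrt n\,s^{b-a},\qquad \|\Phi_s(z)-A(z-x(s))\|\le s^{b-a}\|z-x(s)\|.\tag{8}$$

For small $s$, the first inequality shows that $J$ is nonsingular and $\|J^{-1}\|\le2s^{-a}$. Therefore,

$$\|\psi_{s,\eta}(z)-x(s)\|=\bigl\|J^{-1}\bigl(J(z-x(s))-\Phi_s(z)\bigr)\bigr\|\le2(2\sqrt n+1)s^2\|z-x(s)\|,$$

which gives (6) for small $s$. ∎

For the unmodified Newton system, solvability in a full neighborhood of the minimizer can fail even under the assumptions of [1].

**Example 1.** Let $\kappa=\sqrt{8/3}-1$, so that $0<\kappa<2/3$, and consider on $R^2$ the polynomial

$$f(x)=x_1^4+6x_1^2x_2^4+\tfrac97\kappa^2x_2^8.$$

Its only minimizer is $0$. With subscripts on $f$ denoting partial derivatives,

$$f_{11}=12(x_1^2+x_2^4),\qquad f_{12}=48x_1x_2^3,\qquad f_{22}=72x_2^2(x_1^2+\kappa^2x_2^4),$$

$$\det f''(x)=864\,x_2^2(x_1^2-\kappa x_2^4)^2.$$

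Hence $f$ is convex. At the points with $x_1^2=\kappa x_2^4$ and $x_2\ne0$, the vector $(-f_{12},f_{11})$ lies in the kernel of $f''(x)$. Its inner product with the gradient is

$$f_{11}f_2-f_{12}f_1=96\kappa x_2^{11}\bigl(-3+\kappa+\tfrac97\kappa(1+\kappa)\bigr)\ne0,$$

because the last factor is less than $-3+\frac23+\frac{10}7<0$. Thus $f'(x)\notin\operatorname{Im}f''(x)$ at points arbitrarily close to $0$.

At nearby points with nonsingular Hessian matrix, the second component of $f''(x)^{-1}f'(x)$ equals $(f_{11}f_2-f_{12}f_1)/\det f''(x)$. The classical Newton operator is therefore unbounded in every neighborhood of the minimizer. This contradicts Corollary 4 of [1] and the contraction estimate on which Corollary 5 of [1] is based.

We now use Theorem 1 to construct the iterative scheme. Fix $N\in\mathbb N$ and put $D=2N+1$. At step $k$, the scheme stores a number $t_k>0$ and a polynomial curve $P_k:R\to R^n$ of degree less than $D$. The current approximation to the minimizer is $x_k=P_k(t_k)$. An iteration consists of three operations.

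1. For each $j=1,\dots,D$, apply the operator (5) with $s=(jt_k)^q$ and $\eta=t_k^N$ exactly $N+1$ times, starting from $P_k(jt_k)$. Denote the result by $z_j$.
2. Let $P_{k+1}$ be the polynomial curve of degree less than $D$ with $P_{k+1}(jt_k)=z_j$ for $j=1,\dots,D$.
3. Set $t_{k+1}=t_k^2$.

An iteration solves $D(N+1)$ linear systems of order $n$ and uses at most $D(N+1)(n+1)^4$ values of $f$.

For the curve of Theorem 1, put $x^*=y(0)$ and write

$$\|y(t)-x^*\|=\alpha t^m(1+O(t)),\qquad\alpha>0,\quad m\ge2.\tag{9}$$

**Theorem 2.** *Let $\theta,M,q,b,y$ be as in Theorem* 1, *and let $N\ge\max(qb,m+1)$. There is a $\bar t>0$ such that, if $0<t_0\le\bar t$ and*

$$\|P_k(\tau)-y(\tau)\|\le t_k^N\qquad\text{for }0\le\tau\le Dt_k\tag{10}$$

*holds for $k=0$, then all iterations are defined,* (10) *holds for every $k$, and*

$$\|x_k-x^*\|=\alpha t_k^m(1+O(t_k)).\tag{11}$$

*The constant in $O(t_k)$ is independent of $k$, $t_0$, and $P_0$. In particular,*

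$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|^2}=\frac1\alpha.$$

**Proof.** Choose $\bar t\le D^{-2}$ so that Theorem 1 applies on $(0,D\bar t]$. Assume (10) for some $k$, and write $t=t_k$. The numbers $s_j=(jt)^q$ satisfy

$$t^N\le t^{qb}\le s_j^b,\qquad s_j\le(Dt)^2\le t.$$

Hence (6) applies at each of the $N+1$ Newton steps, and

$$\|z_j-y(jt)\|\le t^{N+1}t^N=t^D.\tag{12}$$

Let $T$ be the Taylor polynomial of $y$ at $0$ of degree $D-1$. On $[0,Dt]$, we have $\|y-T\|\le Kt^D$ with $K$ independent of $t$. By (12), the polynomial $P_{k+1}-T$ has norm at most $(K+1)t^D$ at the nodes $jt$.

In the variable $\tau/t$, these nodes are $1,\dots,D$. Lagrange's formula therefore gives a constant $\Lambda$, depending only on $D$, such that

$$\|P_{k+1}(\tau)-y(\tau)\|\le\bigl(\Lambda(K+1)+K\bigr)t^{2N+1},\qquad0\le\tau\le Dt.\tag{13}$$

If $\bar t$ is small enough, the right-hand side is at most $t^{2N}=t_{k+1}^N$. This proves (10) by induction. Taking $\tau=t_k$ in (10) and using (9) and $N\ge m+1$, we obtain (11). ∎

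For differentiable convex functions, the construction (1) is unnecessary, and the scheme can use the Hessian matrix of $f$ itself.

**Corollary 1.** *Let $f$ be Lipschitz, subanalytic, and convex on $Q$. Suppose that $f$ is differentiable in $\operatorname{int}Q$ and that $X^*\subset\operatorname{int}Q$. For almost every $c$, assertions* (i) *and* (ii) *of Theorem* 1 *and the conclusion of Theorem* 2 *hold with*

$$\Phi_s(z)=f'(z)-sc,\qquad J=f''(z).$$

*The matrices $J$ that occur exist and are positive definite. For small $t_0$, an initial curve $P_0$ satisfying* (10) *is obtained by interpolating, at the nodes $jt_0$, any points within $t_0^D$ of the minimizers on $Q$ of the convex functions $f-(jt_0)^q\langle c,\cdot\rangle$, $j=1,\dots,D$.*

**Proof.** For small $s$, the unique minimizer $u_s$ from the proof of Theorem 1 lies in $\operatorname{int}Q$, so $f'(u_s)=sc$. The map $f'$ is definable there. The same application of (B), (C), Sard's theorem, and Lemma 1 shows that, for almost every $c$, the point $u_s$ is regular for $f'$ when $s$ is small.

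Take $x(s)=u_s$. This curve is nonconstant when $c\ne0$. Estimates (8) also hold for the exact Jacobian matrix, so the remaining arguments are unchanged. A nonsingular Hessian matrix of a convex function is positive definite. The last assertion follows from the passage from (12) to (13). ∎

The parameters in Theorem 2 depend on the unknown function. We remove this dependence by restarts.

**Definition 1.** A *starting tuple* $(\theta,M,q,N,t_0,P_0)$ consists of a rational $\theta$, positive integers $M,q,N$, a rational number $t_0\in(0,1/2]$, and a polynomial curve $P_0$ of degree at most $2N$ with rational coefficients.

Fix an effective enumeration of the starting tuples. Let $\xi_0,\xi_1,\dots$ run through the nodes of successive dyadic grids in $Q$. The *restarted method* runs the scheme from the first tuple. Writing $\Delta_k=\|x_{k+1}-x_k\|$, it checks each of the inequalities

$$\Delta_k\le t_k,\qquad\Delta_{k+1}\le N\Delta_k^2,\qquad f(x_k)\le\min_{i\le k}f(\xi_i)+t_k\tag{14}$$

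as soon as its terms are available. If one of them fails or a matrix $J$ is singular, the method passes to the next tuple and resets $k$ to zero. It requires only the cube $Q$ and the values of $f$ on it.

**Theorem 3.** *Let $f$ be Lipschitz and subanalytic on $Q$, and let function values and arithmetic be exact. Then the restarted method makes finitely many restarts. Its last run converges to a point $x^*\in X^*$, and*

$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2\tag{15}$$

*for all sufficiently large $k$. The work per iteration is bounded independently of $k$. For every $\delta\in(0,1/4)$, all iterates produced after*

$$C_0+C_1\log\log(1/\delta)\tag{16}$$

*function evaluations and operations, counting the abandoned runs, lie within $\delta$ of $x^*$. The constants $C,C_0,C_1$ depend on $f$ and $Q$ but not on $\delta$.*

**Proof.** We first exhibit a tuple that is never abandoned. Take a rational $\theta$ and the corresponding $M,q,b,y$ from Theorem 1. Choose an integer $N\ge\max(qb,m+1,2/\alpha)$ and a small rational $t_0$. The Taylor polynomial $T$ from the proof of Theorem 2 satisfies (10) for $k=0$ with strict inequality. Hence some rational polynomial $P_0$ also satisfies it.

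By (11), this run has

$$\Delta_k=\alpha t_k^m(1+O(t_k)),\qquad\frac{\Delta_{k+1}}{\Delta_k^2}=\frac{1+O(t_k)}{\alpha},\qquad f(x_k)-\min f=O(t_k^m),$$

where the last estimate uses the Lipschitz continuity of $f$ near $y(0)$. Since $m\ge2$, all inequalities (14) hold for every $k$ if $t_0$ is small enough.

Only finitely many tuples precede this one, and each abandoned run is finite. Thus, after a finite amount of work, the method enters a run that is never abandoned. This run may start from an earlier tuple, so from now on we use only (14).

The first inequality in (14) shows that $x_k$ converges to some point $x^*$, with

$$\|x_k-x^*\|\le\sum_{i\ge k}t_i\le2t_k\le2^{1-2^k}.\tag{17}$$

The third gives $f(x^*)\le f(\xi_i)$ for every $i$. The points $\xi_i$ are dense in $Q$, so $x^*\in X^*$.

Since $\Delta_k\to0$, the second inequality gives $\Delta_{k+1}\le\Delta_k/3$ for large $k$. For these $k$,

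$$\tfrac12\Delta_k\le\|x_k-x^*\|\le\tfrac32\Delta_k.$$

Consequently,

$$\|x_{k+1}-x^*\|\le\tfrac32N\Delta_k^2\le6N\|x_k-x^*\|^2,$$

which is (15).

The integers $M,q,N$ are fixed during the last run, and the tests (14) require two new function values per iteration. The work per iteration is therefore bounded, and (16) follows from (17). ∎

**Corollary 2.** *Let $f:R^n\to R$ be convex, and let its restriction to a cube $Q$ containing a minimizer be subanalytic. Then, in exact arithmetic, the restarted method applied to this restriction converges to an unconstrained minimizer of $f$, with estimates* (15) *and* (16). *In particular, this holds under the assumptions of* [1] *for every sufficiently small cube containing $x^*$.*

Indeed, a finite convex function on $R^n$ is Lipschitz on every cube, and a function analytic near a cube is subanalytic on it.

**Remark 1.** Subanalyticity cannot be omitted, even for convex functions of one variable. This follows from the classical resisting oracle argument (cf. [22]).

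Consider any deterministic method that uses function values on $I_0=[0,1]$, and count its iterates among its evaluation points. Put $f_0=0$. When the method requests its $k$th point $\zeta_k$, divide $I_{k-1}$ into five equal parts. Let $I_k$ be the second or fourth part, whichever is farther from $\zeta_k$. Let $\chi_k$ be the continuous function equal to $1$ on $I_k$, equal to $0$ at the endpoints of $I_{k-1}$ and outside it, and linear in between. Set $f_k=f_{k-1}-\beta_k\chi_k$, with $0<\beta_k\le2^{-k}$ small enough to preserve convexity, and return $f_k(\zeta_k)$.

The limit function is convex and Lipschitz and agrees with all the answers. Its only minimizer is the common point $x^*$ of the intervals $I_k$. Thus $|\zeta_k-x^*|\ge5^{-k}/2$ for every $k$, and convergence is at best linear in the number of evaluations.

**Remark 2.** Theorem 3 gives no bound on $C_0$ or $C_1$ in terms of $n$, and the method cannot recognize that its last restart has occurred. The theorem establishes the rate attainable for each function of the class. It does not assert that the method is cheaper than those of [3–11] on problems satisfying their assumptions.

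## REFERENCES

1. D. V. Denisov, Yu. G. Evtushenko, and A. A. Tret'yakov, "Some properties of smooth convex functions and Newton's method," Dokl. Ross. Akad. Nauk. Mat. Inform. Protsessy Upr. **497**, 12–17 (2021).
2. Yu. G. Evtushenko and A. A. Tret'yakov, Zh. Vychisl. Mat. Mat. Fiz. **64** (4), 637–643 (2024).
3. E. Szczepanik, A. Prusińska, and A. Tret'yakov, Schedae Informaticae **21**, 141–157 (2012).
4. A. Leykin, J. Verschelde, and A. Zhao, Theor. Comput. Sci. **359**, 111–122 (2006).
5. M. Giusti and J.-C. Yakoubsohn, Ann. Henri Lebesgue **3**, 901–957 (2020).
6. N. Doikov and Yu. Nesterov, "Local convergence of tensor methods," arXiv:1912.02516 (2019).
7. J. Bolte, A. Daniilidis, and A. Lewis, Math. Program. **117**, 5–19 (2009).
8. R. Mifflin and C. Sagastizábal, Math. Program. **104**, 583–608 (2005).
9. A. Lewis and C. Wylie, "A simple Newton method for local nonsmooth optimization," arXiv:1907.11742 (2019).
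10. V. Charisopoulos and D. Davis, "A superlinearly convergent subgradient method for sharp semismooth problems," arXiv:2201.04611 (2022).
11. B. Gebken and M. Ulbrich, "Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models," arXiv:2603.23236 (2026).
12. S.-N. Chow, J. Mallet-Paret, and J. A. Yorke, Math. Comput. **32**, 887–899 (1978).
13. A. P. Morgan, A. J. Sommese, and C. W. Wampler, Numer. Math. **63**, 391–409 (1992).
14. J. Stoer, M. Wechs, and S. Mizuno, Math. Oper. Res. **23**, 832–862 (1998).
15. M. Karapetyants, V. Kolmogorov, and J. Zapata, "A superlinear arclength endgame for corank-one singular polynomial systems," arXiv:2607.06329 (2026).
16. A. A. Goldstein, Math. Program. **13**, 14–22 (1977).
17. J. V. Burke, A. S. Lewis, and M. L. Overton, SIAM J. Optim. **15**, 751–779 (2005).
18. X.-D. Liu, S. Osher, and T. Chan, J. Comput. Phys. **115**, 200–212 (1994).
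19. L. van den Dries, Bull. Am. Math. Soc. **15**, 189–193 (1986).
20. L. van den Dries and C. Miller, Duke Math. J. **84**, 497–540 (1996).
21. D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, Found. Comput. Math. **20**, 119–154 (2020).
22. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).
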